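# Adaptive Adversaries Limit Max-norm Path-length Bounds for Semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the max-norm path-length bound of Bubeck, Li, Luo and Wei (2019) extends beyond multi-armed bandit. They show that the horizon $T$ in the regret $\sqrt{KT}$ can be replaced by the path-length $V_\infty$, even for adaptive adversary. For semi-bandit with $K$ items and actions of size $m$, the analogous bound would be $\sqrt{mKV_\infty}$. We prove that this bound is unattainable and find the correct rate for online shortest paths. Up to logarithmic factors, the minimax regret against adaptive adversary is
$$\min\big\{\sqrt{mKT},\ m\sqrt{KV_\infty},\ K\sqrt{V_\infty}\big\}.$$
In particular, once $m\ge\sqrt K$, the older 1-norm bound of Wei and Luo (2018) is already optimal in terms of every $p$-norm. For smaller $m$ we match the lower bound with a new loss estimator.

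We also show that the rate $\sqrt{mKV_\infty}$ is attainable on our hard graphs for oblivious adversary. The two adversaries are thus separated by a factor as large as $K^{1/4}$, under a measure for which they are equally strong in multi-armed bandit.

## 1 Introduction

In the combinatorial semi-bandit problem, a learner repeatedly selects at most $m$ out of $K$ items, pays the sum of their losses, and observes the loss of each selected item. A standard example is online shortest paths (György et al., 2007), where the items are the edges of a graph. The worst-case optimal regret after $T$ rounds is $\Theta(\sqrt{mKT})$ (Audibert et al., 2014). The case $m=1$ is multi-armed bandit (MAB).

Smaller regret is possible when the loss vectors $\ell_t$ change slowly, as measured by the path-length $V_p=\mathbb E\sum_t\|\ell_t-\ell_{t-1}\|_p$. The algorithm of Wei and Luo (2018) has regret $\widetilde O(\sqrt{KV_1})$ for every semi-bandit problem, where $\widetilde O$ hides powers of $\ln T$. For MAB, Bubeck et al. (2019) improve this to $\widetilde O(\sqrt{KV_\infty})$ by favoring the arm just played when its loss was small. Since $V_\infty\le T$, their result replaces the horizon by the path-length at essentially no cost, and it holds for adaptive adversary.

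We ask whether the same improvement is possible for semi-bandit. Running a worst-case instance for $V_\infty$ rounds gives the lower bound $\Omega(\sqrt{mKV_\infty})$, while $V_1\le KV_\infty$ gives the upper bound $\widetilde O(K\sqrt{V_\infty})$. For $m=1$, Bubeck et al. (2019) show that the lower end of this range is the truth.

We show (Theorem 1) that for $m\ge\sqrt K$ the upper end is the truth. More generally, an adaptive adversary can force regret $\Omega(\min\{m,\sqrt K\}\sqrt{KV_\infty})$ on a series-parallel graph. We complement this lower bound with two algorithms.

- In Section 2.2 we obtain regret $\widetilde O(m\sqrt{KV_\infty}+mK)$ against adaptive adversary on every directed acyclic graph (DAG). This determines the minimax regret of online shortest paths for all $m\le K/2$ and all path-length budgets of at least $2K$ (Corollary 6).
- In Section 3 we obtain regret $\widetilde O(\sqrt{mKV_\infty}+\sqrt mK)$ against oblivious adversary on the graphs of Theorem 1. On these graphs the extra regret is therefore caused entirely by adaptivity.

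**Table 1.** Regret for large $T$, omitting logarithmic factors and additive terms. The graph $G_{q,m}$ is defined in Section 2. Entries without a reference follow from worst-case lower bounds.

| Problem | Adversary | Upper bound | Lower bound |
|---|---|---|---|
| MAB | either | $\sqrt{KV_\infty}$ (Bubeck et al., 2019) | $\sqrt{KV_\infty}$ |
| DAGs, $m\le\sqrt K$ | adaptive | $m\sqrt{KV_\infty}$ (Theorem 5) | $m\sqrt{KV_\infty}$ (Theorem 1) |
| DAGs or general semi-bandit, $m\ge\sqrt K$ | adaptive | $K\sqrt{V_\infty}$ (Wei and Luo, 2018) | $K\sqrt{V_\infty}$ (Theorem 1) |
| $G_{q,m}$ | oblivious | $\sqrt{mKV_\infty}$ (Theorem 7) | $\sqrt{mKV_\infty}$ |

The lower bound uses noise that sums to zero along each path. Such noise hides the quality of individual edges, but a learner cannot profit from it by replaying a path, so the adversary can afford to change it slowly. The matching algorithm splits the sampled path into dyadic segments. It estimates the decision made in each segment using a separate baseline, computed from the losses outside that segment.

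### 1.1 Related work

Path-length bounds with full information follow from optimistic mirror descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013). The closest works to ours are Wei and Luo (2018) and Bubeck et al. (2019). The latter proves that $\sqrt{KV_1}$ is optimal for MAB with adaptive adversary, by redrawing the loss of an arm only after it is played. Our construction develops this idea, and our algorithms use a variant of their bias towards recently good actions. Zhang (2026) shows that their algorithm also satisfies a squared path-length bound for oblivious adversary. To our knowledge, no lower bound beyond $\sqrt{mKV_\infty}$ has been published for semi-bandit.

Cohen et al. (2017) use correlated noise in lower bounds for full-bandit feedback. An adversary that withdraws a bonus in response to the learner's plays appears in Bacchiocchi et al. (2026), in a high-probability lower bound.

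Our estimator refines the full-bandit estimator for DAGs of Maiti et al. (2025), in the form given by Ito et al. (2025). Subtracting baselines from such score-function estimators is classical (Williams, 1992). The new ingredient is the dyadic decomposition with clipped baselines. It makes the squared local norm of the estimator linear in the prediction error, where it would otherwise be quadratic.

### 1.2 Problem setup and notation

The learner is given a DAG with one source, one sink and $K$ edges, where $2\le K\le T$. Parallel edges are allowed, and every edge lies on a source-to-sink path. Each such path has at most $m\le K$ edges, and we identify it with its indicator vector. The convex hull $\Omega$ of the paths is the set of unit flows. The term *path-length* always refers to the loss sequence.

In round $t$ the learner picks a path $A_t$ while the adversary picks $\ell_t\in[0,1]^K$. The learner suffers $c_t=\langle A_t,\ell_t\rangle$ and observes $\ell_{t,e}$ for every $e\in A_t$. An *adaptive* adversary may base $\ell_t$ on $A_1,\dots,A_{t-1}$, and an *oblivious* one may not. Following Bubeck et al. (2019), we define
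$$\mathrm{Reg}=\max_{a}\ \mathbb E\Big[\sum_{t=1}^T\langle A_t-a,\ell_t\rangle\Big],\qquad V_p=\mathbb E\Big[\sum_{t=1}^T\|\ell_t-\ell_{t-1}\|_p\Big],$$
where $a$ ranges over paths and $\ell_0=0$. As in that work, learning rates may be tuned using a known bound on the path-length.

For a positive vector $x\in\mathbb R^K$, let $\pi_e$ be $x_e$ divided by the total weight of the edges leaving the tail of $e$. Let $P_x$ be the law of the path that starts at the source and leaves each vertex according to $\pi$. Its mean is $x$ whenever $x\in\Omega$. We write $\|g\|_x^2=\sum_ex_e^2g_e^2$.

Our algorithms use the log-barrier $\psi(x)=\frac1\eta\sum_e\ln\frac1{x_e}$, with Bregman divergence $D_\psi$, over the set $\Omega_T=(1-\frac1T)\Omega+\frac1T\bar x$. Here $\bar x$ is an average of $K$ paths, one through each edge. Every $x\in\Omega_T$ satisfies $x_e\ge1/(KT)$. Replacing a comparator $a$ by $(1-\frac1T)a+\frac1T\bar x$ changes the regret by at most $m$.

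## 2 Path-length Bounds for Adaptive Adversary

We begin with the lower bound and then match it in each regime.

Let $G_{q,m}$ consist of $q$ internally disjoint *branches* from the source to the sink, each a chain of $m$ pairs of parallel edges. It has $K=2qm$ edges, labelled $(i,j,s)\in[q]\times[m]\times\{\pm1\}$. A path is a pair $(i,\sigma)$ with $i\in[q]$ and $\sigma\in\{\pm1\}^m$.

**Theorem 1.** *Let $q,m\ge1$, $K=2qm\le T$ and $V\ge2K$. For any algorithm on $G_{q,m}$, there is an adaptive adversary such that $\sum_t\|\ell_t-\ell_{t-1}\|_\infty\le V$ almost surely and*
$$\mathrm{Reg}=\Omega\Big(\min\big\{\sqrt{mKT},\ m\sqrt{KV},\ K\sqrt V\big\}\Big).$$

In the construction, one edge of each pair is slightly better than the other, and this advantage is hidden by noise of constant size. The noise changes slowly, so the learner could remove it by playing a branch twice in a row. To prevent this, the adversary suspends the advantage in a branch after each play, keeping the losses close to those just observed. It restores the advantage once the noise has drifted to a fresh value. At least half of the branches have their advantage in every round.

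**Proof.** Set
$$\kappa=\min\{m,q\},\quad T_0=\min\{T,\lfloor\kappa V/4\rfloor\},\quad L=\lceil q/2\rceil,\quad n=\lceil T_0/L\rceil,\quad \epsilon=\frac1{640\sqrt n}.$$
The assumptions give $T_0\ge q$, and hence $qn\le3T_0$.

Lemma 8 provides an even density $f$ on $\mathbb R^m$ that changes little under small shifts of one coordinate. It is supported on vectors $w$ with $\|w\|_\infty\le\frac18$ and $|\sum_jw_j|\le\frac18$. Let $\Pi w$ denote $w$ with the average of its coordinates subtracted from each coordinate.

*Construction.* Fix $\theta\in\{\pm1\}^{q\times m}$. For each branch $i$ the adversary keeps the last round $\tau_i$ in which it was played, an anchor $U_i\in\mathbb R^m$, and a target $W_i\in\mathbb R^m$. Initially $\tau_i=-\infty$, $U_i=0$, and the $W_i$ are independent draws from $f$. Call branch $i$ *rested* in round $t$ if $t-\tau_i\ge L$, and define
$$\beta_{t,i}=(1-\gamma)U_i+\gamma\,\Pi W_i,\qquad\gamma=\min\{1,(t-\tau_i)/L\}.$$
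For $t\le T_0$ the losses are
$$\ell_{t,(i,j,s)}=\frac12+\begin{cases}W_{i,j}-\epsilon s\theta_{i,j}&\text{if $i$ is rested,}\\ \beta_{t,i,j}&\text{otherwise.}\end{cases}$$
Suppose the learner plays $(i,\sigma_t)$, and let $Z_t\in\mathbb R^m$ be the vector of observed losses minus $\frac12$. The adversary sets $\tau_i=t$ and $U_i=\Pi Z_t$, and redraws $W_i$ independently from $f$. After round $T_0$ all losses equal $\frac12$.

In each round at most $L-1\le q/2$ branches are not rested. Also, each branch is played at most $n$ times while rested, because such plays are at least $L$ rounds apart.

*Path-length.* We have $\|\Pi W_i\|_\infty\le\frac14$. After a play of a rested branch, the new anchor is within $2\epsilon$ of $\beta_{t,i}=\Pi W_i$ in max-norm. After any other play, it equals $\beta_{t,i}$. By induction $\|U_i\|_\infty\le\frac12$, so all losses lie in $[0,1]$. The same observations give
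$$\|\beta_{t+1,i}-\beta_{t,i}\|_\infty\le\frac3{4L}+2\epsilon.$$
Each loss $\ell_{t,(i,j,s)}$ is within $\frac1{8m}+\epsilon$ of $\frac12+\beta_{t,i,j}$. Therefore, for $t<T_0$,
$$\|\ell_{t+1}-\ell_t\|_\infty\le\frac3{4L}+\frac1{4m}+4\epsilon\le\frac7{4\kappa}+4\epsilon.$$
Since $q\kappa\le V$, we have $4\epsilon T_0\le\sqrt{LT_0}/160\le V/320$. The changes in rounds $1$ and $T_0+1$ contribute at most $\frac32$. The total is thus at most $\frac32+\frac{7V}{16}+\frac V{320}\le V$.

*Information.* The transcript consists of the learner's random seed, actions and observations. The current target $W_i$ was drawn after the last play of branch $i$ and has affected no observation. Given the transcript up to and including $A_t$, it therefore still has density $f$. Moreover, $\tau_i$ and $U_i$ are functions of the transcript.

It follows that when the played branch is not rested, the conditional law of $Z_t$ does not depend on $\theta$. When the played branch $i$ is rested, this law is $f$ shifted by $(-\epsilon\sigma_{t,j}\theta_{i,j})_{j\in[m]}$.

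Let $\theta'$ differ from $\theta$ only in entry $(i,j)$. The conditional laws under $\theta$ and $\theta'$ agree except at rested plays of branch $i$. At those plays, Lemma 8 shows that their Hellinger affinity is at least $\rho=1-128\pi^2\epsilon^2$. By backward induction over the rounds, after any prefix containing $r$ such plays, the two laws of the remaining transcript have affinity at least $\rho^{n-r}$. Hence the laws of the whole transcript satisfy
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\sqrt{2(1-\rho^n)}\le16\pi\epsilon\sqrt n\le\frac1{12}.\tag{1}$$

*Regret.* The coordinates of $\beta_{t,i}$ sum to zero, and $f$ has mean zero. Given the transcript up to $A_t$, the expected loss of a path $(i,\sigma)$ in round $t\le T_0$ is therefore
$$\frac m2-\epsilon\langle\sigma,\theta_i\rangle\,\mathbf 1\{i\text{ is rested}\}.$$
Let $X_{i,j}$ be the sum of $\sigma_{t,j}$ over the rested plays of branch $i$, so that $|X_{i,j}|\le n$. Averaging over the $q$ comparators $(i,\theta_i)$ gives
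$$\mathrm{Reg}\ge\frac{\epsilon mT_0}2-\epsilon\sum_{i,j}\theta_{i,j}\,\mathbb E_\theta[X_{i,j}].$$
Now average over uniform $\theta$. Pairing $\theta$ with $\theta'$ and using (1), each term of the sum has average at most $n/12$. The sum thus has average at most $qmn/12\le mT_0/4$. Consequently some $\theta$ gives
$$\mathrm{Reg}\ge\frac{\epsilon mT_0}4\ge\frac{m\sqrt{qT_0}}{4500}.$$
Substituting $T_0\ge\min\{T,\kappa V/8\}$ and $K=2qm$ completes the proof. ∎

### 2.1 Optimality of the $V_1$ bound for large $m$

We next recall the guarantee of Wei and Luo (2018). They assume an oblivious adversary and state the path-length bound for MAB, so we give the short argument for the form we need.

**Proposition 2** (Wei and Luo, 2018). *For adaptive adversary, there is an algorithm with*
$$\mathrm{Reg}=O\big(\sqrt{K\min\{V_1,mT\}\ln T}+\sqrt mK\ln T\big).$$

**Proof.** Run the optimistic mirror descent of Lemma 9 with $\eta\le1/(4\sqrt m)$, and sample $A_t$ with mean $x_t$. Let the prediction $\bar g_{t,e}$ be the last observed loss of $e$, or $0$ if there is none. Use the unbiased estimator $g_{t,e}=\bar g_{t,e}+(\ell_{t,e}-\bar g_{t,e})A_{t,e}/x_{t,e}$. Then
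$$\|g_t-\bar g_t\|_{x_t}^2\le\sum_{e\in A_t}|\ell_{t,e}-\bar g_{t,e}|\le m.$$
Summed over $t$, the middle expression is at most $\sum_t\|\ell_t-\ell_{t-1}\|_1$. Lemma 9 with the best $\eta$ gives the claim. ∎

This proof does not use the graph, so it applies to every semi-bandit problem. Comparing it with Theorem 1 gives the following.

**Corollary 3.** *Let $q\le m$, $V\ge2K$, $T\ge qV$ and $p\in[1,\infty]$, and put $\bar V=K^{1/p}V$. The minimax regret on $G_{q,m}$ against adaptive adversaries with $V_p\le\bar V$ is $\widetilde\Theta\big(\sqrt{K^{2-1/p}\,\bar V}\big)$.*

**Proof.** The stated rate equals $K\sqrt V$. The upper bound follows from Proposition 2 and $V_1\le K^{1-1/p}V_p$. The lower bound follows from Theorem 1 and $V_p\le K^{1/p}V_\infty$. ∎

In MAB one can pass from $V_1$ to any $V_p$ without changing the factor $\sqrt K$. On these graphs, the entire loss in Hölder's inequality is necessary.

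### 2.2 Improved bounds in terms of $V_\infty$ for small $m$

It remains to attain $m\sqrt{KV_\infty}$. Let $B\sim P_x$, let $b\in[0,m]$ be a prediction of its total loss, and let $y=\langle B,\ell\rangle-b$ be the prediction error. Define
$$M_e=B_e-\pi_e\mathbf 1\{B\text{ visits the tail of }e\}.$$
With baseline $b$, the estimator of Maiti et al. (2025) and Ito et al. (2025) is $yM_e/x_e$. Its squared local norm can be of order $my^2$. We use the individual edge losses to reduce this to $\widetilde O(m|y|)$, and then cancel $|y|$ by replaying good paths.

**Steps and intervals.** By at most doubling $m$, assume that it is a power of two. The *depth* of a vertex is the largest number of edges on a path from the source to it. For $h=0,\dots,m$, let $v_h$ be the first vertex of $B$ with depth at least $h$, or the sink if there is none. Let $E_h$ be the set of edges whose tail has depth $h-1$.

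In *step* $h$, the path either moves from $v_{h-1}$ to $v_h$ along an edge of $E_h$, or stays where it is. Under $P_x$ the steps form a Markov chain, and its endpoints $v_0$ and $v_m$ are deterministic.

Below, $I=(r,s]$ ranges over the $2m-1$ dyadic intervals of steps. Let $M_I$ agree with $M$ on $\bigcup_{h\in I}E_h$ and vanish elsewhere. Define
$$N_I=\mathbb E[M_I\mid v_r,v_s],\qquad F_I=\begin{cases}N_{I'}+N_{I''}-N_I&\text{if $I$ has halves $I',I''$,}\\ M_I-N_I&\text{if }|I|=1.\end{cases}$$
These vectors can be computed by dynamic programming.

**Clipped baselines.** Let $z_I\in[0,|I|]$ be the observed loss of $B$ during $I$. With clip denoting projection onto an interval, set
$$y_I=z_I+\mathrm{clip}_{[-|I|,0]}(y-z_I),\qquad\tilde\ell_e=\frac1{x_e}\sum_Iy_IF_{I,e}.$$
Let $\lambda=20\ln T$. Our estimator is
$$\hat\ell=\tilde\ell\cdot\mathbf 1\big\{\|N_I\|_2^2\le2\lambda\text{ for all }I\big\}.\tag{2}$$
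The next lemma, proved in Appendix B, gives the two properties we use.

**Lemma 4.** *For any $x\in\Omega_T$, $\ell\in[0,1]^K$ and $b\in[0,m]$, the estimator (2) always satisfies $\|\hat\ell\|_x^2\le600\lambda m|y|$. Moreover, $|\langle u-x,\mathbb E[\hat\ell]-\ell\rangle|\le1/T$ for all $u\in\Omega$.*

**Replay.** The algorithm works in blocks of three rounds. With a small probability, the third round repeats the better of the first two paths. Rounds after the last full block are played arbitrarily and cost $O(m)$.

> **Algorithm 1.** Parameters $\eta,\alpha$. Set $x_1=\arg\min_{\Omega_T}\psi$ and $b_1=0$. For $k=1,\dots,\lfloor T/3\rfloor$:
>
> 1. In each round $t\in\{3k-2,3k-1,3k\}$, draw a fresh path $B_t\sim P_{x_k}$.
> 2. In the first two rounds, play $B_t$. Let $B_k^-$ be the one of these two paths with smaller observed loss.
> 3. In the third round, draw $\zeta_k\sim\mathrm{Ber}(\alpha)$. Play $B_k^-$ if $\zeta_k=1$, and $B_{3k}$ otherwise.
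> 4. In each round without a replay, compute $\hat\ell_t$ by (2) with $x=x_k$ and $b=b_k$.
> 5. Set $g_k=\hat\ell_{3k-2}+\hat\ell_{3k-1}+\frac{1-\zeta_k}{1-\alpha}\hat\ell_{3k}$.
> 6. Update $x_{k+1}=\arg\min_{x\in\Omega_T}\langle x,g_k\rangle+D_\psi(x,x_k)$ and $b_{k+1}=c_{3k-2}$.

**Theorem 5.** *On any DAG, Algorithm 1 with $\eta\le1/(10^6\lambda m)$ and $\alpha=3\cdot10^5\eta\lambda m$ guarantees*
$$\mathrm{Reg}=O\Big(\frac{K\ln T}\eta+\eta m^2V_\infty\ln T\Big)$$
*for adaptive adversary. With the best $\eta$, this is $O(m\sqrt{KV_\infty}\ln T+mK\ln^2T)$.*

**Proof.** For block $k$ define
$$\mu_k=\langle x_k,\ell_{3k-2}\rangle,\qquad S_k=\mathbb E_{B,B'\sim P_{x_k}}|\langle B-B',\ell_{3k-2}\rangle|,\qquad\Delta_k=\sum_{t=3k-1}^{3k+1}\|\ell_t-\ell_{t-1}\|_\infty,$$
where $B,B'$ are independent and $\ell_{T+1}=\ell_T$. Both $\mu_k$ and $S_k$ are determined before any path of the block is drawn. Write $S=\mathbb E\sum_kS_k$, and note that $\mathbb E\sum_k\Delta_k\le V_\infty$. For $t$ in block $k$, let $y_t=\langle B_t,\ell_t\rangle-b_k$, whether or not $B_t$ is played.

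We first bound the regret of the flows $x_k$. Since $\alpha\le\frac12$ and $|y_t|\le m$, Lemma 4 gives
$$\|g_k\|_{x_k}\le100m\sqrt\lambda\le\frac1{4\eta},\qquad\|g_k\|_{x_k}^2\le3600\lambda m\sum_{t=3k-2}^{3k}|y_t|.$$
Given the past and $\ell_t$, the path $B_t$ has law $P_{x_k}$, so the bias bound of Lemma 4 applies in every round. Lemma 9 with zero predictions then gives, for all $u\in\Omega_T$,
$$\mathbb E\sum_k\sum_{t=3k-2}^{3k}\langle x_k-u,\ell_t\rangle\le\frac{K\ln(KT)}\eta+1+7200\,\eta\lambda m\,\mathbb E\sum_t|y_t|.\tag{3}$$

Next we bound the prediction errors. By Jensen's inequality,
$$\mathbb E_{B\sim P_{x_k}}|\langle B,\ell_{3k-2}\rangle-\mu_k|\le S_k.\tag{4}$$
For $k\ge2$, Lemmas 9 and 10 provide a distribution $Q$ on paths with $Q\le2P_{x_k}$ and $Q\le2P_{x_{k-1}}$. Every path $B$ satisfies
$$|\mu_k-\mu_{k-1}|\le|\mu_k-\langle B,\ell_{3k-2}\rangle|+m\Delta_{k-1}+|\langle B,\ell_{3k-5}\rangle-\mu_{k-1}|.$$
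Averaging over $B\sim Q$ and using (4) shows that $|\mu_k-\mu_{k-1}|\le2S_k+2S_{k-1}+m\Delta_{k-1}$. For $t$ in block $k$, we also have
$$|y_t|\le m\Delta_k+|\langle B_t,\ell_{3k-2}\rangle-\mu_k|+|\mu_k-\mu_{k-1}|+|\mu_{k-1}-\langle B_{3k-5},\ell_{3k-5}\rangle|.$$
Applying (4) twice more gives $\mathbb E|y_t|\le\mathbb E[3S_k+3S_{k-1}+m\Delta_k+m\Delta_{k-1}]$. The first block contributes at most $3m$, so
$$\mathbb E\sum_t|y_t|\le3m+18S+6mV_\infty.\tag{5}$$

Finally we compute the gain from replaying. The choice of $B_k^-$ implies
$$\langle B_k^-,\ell_{3k}\rangle\le\min\{\langle B_{3k-2},\ell_{3k-2}\rangle,\langle B_{3k-1},\ell_{3k-2}\rangle\}+2m\Delta_k.$$
Given $x_k$ and $\ell_{3k-2}$, the two paths are independent, so the minimum has mean $\mu_k-S_k/2$. Also $\langle x_k,\ell_{3k}\rangle\ge\mu_k-m\Delta_k$. Fresh paths have mean $x_k$, and $\zeta_k$ is independent of $(x_k,B_k^-,\ell_{3k})$. Therefore
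$$\mathbb E\sum_k\sum_{t=3k-2}^{3k}\langle A_t-x_k,\ell_t\rangle=\alpha\,\mathbb E\sum_k\langle B_k^--x_k,\ell_{3k}\rangle\le3\alpha mV_\infty-\frac\alpha2S.\tag{6}$$

Add (3) and (6), and substitute (5). The coefficient of $S$ is $129600\,\eta\lambda m-\alpha/2\le0$. The remaining terms are $O(K\ln T/\eta+\eta\lambda m^2V_\infty+m)$, which proves the theorem. ∎

We can now state the minimax rate.

**Corollary 6.** *Let $2m\le K\le T$ and $V\ge2K$. Let $\mathcal R$ be the minimax regret against adaptive adversaries with $V_\infty\le V$, maximized over DAGs with at most $K$ edges in total and at most $m$ edges per path. There are absolute constants $c,C>0$ such that*
$$c\,\Phi\le\mathcal R\le C\,\Phi\ln^2T,\qquad\Phi=\min\big\{\sqrt{mKT},\ m\sqrt{KV},\ K\sqrt V\big\}.$$

**Proof.** For the lower bound, apply Theorem 1 with $q=\lfloor K/(2m)\rfloor$. This graph has at least $K/2$ edges. For the upper bound, use the better of Proposition 2 and Theorem 5. Their additive terms are absorbed because $\sqrt mK\le\min\{\sqrt{mKT},K\sqrt V\}$ and $mK\le m\sqrt{KV}$. ∎

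## 3 Path-length Bounds for Oblivious Adversary

We now return to $G_{q,m}$ and show that Theorem 1 fails for oblivious adversary. Such an adversary cannot react to the first of two consecutive plays of a branch. Each of the two plays can therefore serve as a baseline for the other, edge by edge.

**Sampling groups.** A *sampling group* for a flow $x$ occupies four rounds. The learner draws two branches independently according to $P_x$. It plays two independent paths from $P_x$ conditioned on the first branch, and then two conditioned on the second. Each of the four paths has marginal law $P_x$.

**Estimator.** For a round $t$ of the group, let $t'$ be the other round of its pair, and let $t''$ be the first round of the other pair. Let $B_t$ be the path played, and $z_{t,j}$ the observed loss of its $j$-th edge. For each edge $e=(i,j,s)$ in the branch of $B_t$, set
$$\hat\ell_{t,e}=\frac1{x_e}\Big[(z_{t,j}-z_{t',j})(B_{t,e}-\pi_e)+(c_t-c_{t''})\frac{\pi_e}m\Big].\tag{7}$$
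Set $\hat\ell_{t,e}=0$ on the other branches.

> **Algorithm 2.** Parameters $\eta,\alpha$. Set $x_1=\arg\min_{\Omega_T}\psi$. For each block $k$ of eight rounds:
>
> 1. In the first four rounds, run a sampling group for $x_k$.
> 2. Let $B_k^-$ be a shortest path among the edges seen in these four rounds, using their most recently observed losses.
> 3. Draw $\zeta_k\sim\mathrm{Ber}(\alpha)$. If $\zeta_k=1$, play $B_k^-$ four times. Otherwise run a second sampling group for $x_k$.
> 4. Let $g_k$ be the sum of the estimators (7) of the first group, plus $\frac{1-\zeta_k}{1-\alpha}$ times the sum for the second group.
> 5. Update $x_{k+1}=\arg\min_{x\in\Omega_T}\langle x,g_k\rangle+D_\psi(x,x_k)$.

**Theorem 7.** *On $G_{q,m}$, Algorithm 2 with $\eta\le1/(4000\sqrt m)$ and $\alpha=2000\eta$ guarantees*
$$\mathrm{Reg}=O\Big(\frac{K\ln T}\eta+\eta mV_\infty\Big)$$
*for oblivious adversary. With the best $\eta$, this is $O(\sqrt{mKV_\infty\ln T}+\sqrt mK\ln T)$.*

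**Proof.** Fix the loss sequence and condition on the history before block $k$. Let $\bar z_{t,i,j}=\sum_s\pi_{(i,j,s)}\ell_{t,(i,j,s)}$.

Given the branch of $B_t$, the baseline $z_{t',j}$ is independent of $B_t$. The baseline $c_{t''}$ is independent of $B_t$ altogether. Both facts use obliviousness. It follows that for $e=(i,j,s)$,
$$\mathbb E[\hat\ell_{t,e}]=\ell_{t,e}-\bar z_{t,i,j}+\frac1m\Big(\sum_{j'}\bar z_{t,i,j'}-\mathbb E[c_{t''}]\Big).$$
Summing along any path $a$ gives $\langle a,\mathbb E[\hat\ell_t]\rangle=\langle a,\ell_t\rangle-\mathbb E[c_{t''}]$. Hence, for every $u\in\Omega$, the mean of $\langle x_k-u,g_k\rangle$ is the sum of $\langle x_k-u,\ell_t\rangle$ over the block.

Let $\bar\ell$ be the first loss vector of the block, and let $\Delta_k$ be the sum of the max-norm increments within the block. For a sampling group, let $\nu$ be the smallest value of $\langle a,\bar\ell\rangle$ over paths $a$ contained in the union of its four paths. Define
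$$\Gamma=\sum_{t\in\text{group}}\big(\langle B_t,\bar\ell\rangle-\nu\big),\qquad S_k=\mathbb E[\Gamma]=4\big(\langle x_k,\bar\ell\rangle-\mathbb E[\nu]\big).$$
Every summand of $\Gamma$ is nonnegative. From (7),
$$\|\hat\ell_t\|_{x_k}^2\le4\sum_j(z_{t,j}-z_{t',j})^2+\frac2m(c_t-c_{t''})^2\le4\sum_j|z_{t,j}-z_{t',j}|+2|c_t-c_{t''}|\le6m.$$

Suppose for a moment that all losses in the group equal $\bar\ell$. Then $|c_t-c_{t''}|\le\Gamma$. Choosing the cheaper of the two observed edges at each position of a branch gives a path, so also
$$\sum_j|z_{t,j}-z_{t',j}|=c_t+c_{t'}-2\sum_j\min\{z_{t,j},z_{t',j}\}\le\Gamma.$$
Passing to the actual losses changes each of these two quantities by at most $2m\Delta_k$. Thus $\|\hat\ell_t\|_{x_k}^2\le6\Gamma+12m\Delta_k$.

In $g_k$, four estimators have weight $1$ and four have weight at most $2$. The triangle inequality and Cauchy–Schwarz give
$$\|g_k\|_{x_k}\le30\sqrt m\le\frac1{4\eta},\qquad\mathbb E\|g_k\|_{x_k}^2\le960(S_k+2m\Delta_k).$$

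In each of the last four rounds, $\langle B_k^-,\ell_t\rangle\le\nu+2m\Delta_k$, where $\nu$ refers to the first group. Also $\langle x_k,\ell_t\rangle\ge\langle x_k,\bar\ell\rangle-m\Delta_k$. Therefore
$$\mathbb E\sum_{t\in\text{block }k}\langle A_t-x_k,\ell_t\rangle\le\alpha(12m\Delta_k-S_k).$$
Add this over all blocks to the bound of Lemma 9 with zero predictions. The coefficient of $S_k$ is $1920\eta-\alpha\le0$. Since $\mathbb E\sum_k\Delta_k\le V_\infty$ and an incomplete last block costs $O(m)$, the theorem follows. ∎

For $q\ge2$ and a path-length budget $V\in[2K,T]$, this bound is optimal up to logarithmic factors. To see this, give all edges of a branch the same loss. Use the $q$-armed instance of Auer et al. (2002) for $\lfloor V\rfloor-1$ rounds, and zero losses afterwards. The regret is $\Omega(m\sqrt{qV})=\Omega(\sqrt{mKV})$.

In particular, on $G_{m,m}$ with $T\ge mV$, the minimax regret is $\widetilde\Theta(K^{3/4}\sqrt V)$ for oblivious adversary and $\widetilde\Theta(K\sqrt V)$ for adaptive adversary.

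## Appendix A. Open Problems

Theorem 5 uses the Markov structure of paths. For general semi-bandit with $m<\sqrt K$, our lower bound still applies, but we do not know whether $\widetilde O(m\sqrt{KV_\infty})$ is attainable for adaptive adversary.

Theorem 7 is proved only for $G_{q,m}$. It would be interesting to determine the DAGs on which $\widetilde O(\sqrt{mKV_\infty})$ is attainable for oblivious adversary.

## Appendix B. Proof of Lemma 4

We compute the mean of $\tilde\ell$, bound its norm, and then show that the truncation in (2) is rare.

**Mean.** The sum of the $F_I$ telescopes to $M-N_{(0,m]}$. Since $v_0$ and $v_m$ are deterministic, $N_{(0,m]}=\mathbb E[M]=0$. Thus $\sum_IF_I=M$.

Fix $I=(r,s]$, and condition on $v_r$, $v_s$ and all steps outside $I$. By the Markov property, the law of the steps inside $I$ then depends only on $(v_r,v_s)$. If $I$ has midpoint $h$, the Markov property also gives
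$$N_{I'}+N_{I''}=\mathbb E[M_I\mid v_r,v_h,v_s].$$
So $F_I$ has conditional mean zero. For $|I|=1$ this is immediate.

The quantity $y-z_I$ depends only on the steps outside $I$, and hence so does $y-y_I$. Therefore $\mathbb E[y_IF_I]=\mathbb E[yF_I]$, and summing over $I$ gives $\mathbb E[\tilde\ell_e]=\mathbb E[yM_e/x_e]$.

Direct differentiation shows that $M_e/x_e=\frac\partial{\partial x_e}\ln P_x(B)$. Thus $\mathbb E[\tilde\ell]$ is the gradient of the function $x\mapsto\mathbb E_{B\sim P_x}\langle B,\ell\rangle$. On positive unit flows this function equals $\langle x,\ell\rangle$. Differentiating in the direction $u-x$ yields
$$\langle u-x,\mathbb E[\tilde\ell]\rangle=\langle u-x,\ell\rangle\qquad\text{for all }u\in\Omega.\tag{8}$$

**Norm.** Clearly $|y_I|\le|I|$. Since $-z_I\in[-|I|,0]$ and projection is a contraction, we also have $|y_I|\le|y|$.

Each step contributes at most $2$ to $\|M\|_2^2$, so $\|M_I\|_2^2\le2|I|$. By Jensen's inequality, $\|N_I\|_2^2\le2|I|$ as well.

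Suppose that $\|N_I\|_2^2\le2\Lambda$ for all $I$, where $\Lambda\ge1$. The vectors $N_{I'}$ and $N_{I''}$ have disjoint supports, so
$$\|F_I\|_2^2\le(2+\sqrt2)^2\Lambda\le12\Lambda.$$
For $|I|=1$ the same bound follows from $\|F_I\|_2^2\le8$. The $m/w$ vectors $F_I$ with $|I|=w$ have disjoint supports. Hence
$$\|\tilde\ell\|_x\le\sqrt{12\Lambda m}\sum_{w=1,2,4,\dots,m}\min\Big\{\sqrt w,\frac{|y|}{\sqrt w}\Big\}\le7\sqrt{12\Lambda m|y|}.$$
In the last step, the terms with $w\le|y|$ and those with $w>|y|$ form two geometric series. Each has ratio $2^{-1/2}$ and largest term at most $\sqrt{|y|}$.

Taking $\Lambda=\lambda$ proves the first claim. Taking $\Lambda=m$ shows that $\|\tilde\ell\|_x\le25m^{3/2}$ always holds.

**Truncation.** For a fixed $\xi\in\mathbb R^K$, the variable $\langle\xi,M_I\rangle$ is a sum of martingale differences, one for each step in $I$. Given the earlier steps, the difference for step $h$ lies in an interval of length $2\max_{e\in E_h}|\xi_e|$. The sets $E_h$ are disjoint, so Hoeffding's lemma gives
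$$\mathbb E\exp\langle\xi,M_I\rangle\le\exp(\|\xi\|_2^2/2).$$

Consider a value of $(v_r,v_s)$ with probability $p>0$, and let $\xi$ be the corresponding value of $N_I$. Restricting the expectation to this event and applying Jensen's inequality gives $p\exp(\|\xi\|_2^2)\le\exp(\|\xi\|_2^2/2)$. Thus $\|N_I\|_2^2>2\lambda$ can occur only on values of $(v_r,v_s)$ with probability below $e^{-\lambda}$.

The graph has at most $K+1$ vertices. By a union bound, the indicator in (2) vanishes with probability at most $2m(K+1)^2e^{-\lambda}$.

Since $x_e\ge1/(KT)$, Cauchy–Schwarz gives $|\langle u-x,\tilde\ell\rangle|\le K^{3/2}T\cdot25m^{3/2}$. Using (8), $m\le2K$ and $2\le K\le T$, we conclude that
$$|\langle u-x,\mathbb E[\hat\ell]-\ell\rangle|\le50\,m^{5/2}K^{3/2}(K+1)^2Te^{-\lambda}\le640\,T^{7-20}\le\frac1T.\qquad∎$$

## Appendix C. Technical Lemmas

**Lemma 8** (Noise with a small sum). *For every $m\ge1$, there is an even density $f$ on $\mathbb R^m$, supported on $\{w:\|w\|_\infty\le\frac18,\ |\sum_jw_j|\le\frac18\}$, such that for every standard basis vector $\mathbf e_j$ and every $\delta\in\mathbb R$,*
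$$\int\sqrt{f(w)f(w+\delta\mathbf e_j)}\,dw\ge1-32\pi^2\delta^2.$$

**Proof.** Let $\phi(z)=8\cos^2(4\pi z)$ for $|z|\le\frac18$, and $\phi(z)=0$ otherwise. This is a density. Its score $J(z)=\phi'(z)/\phi(z)=-8\pi\tan(4\pi z)$ satisfies $\int J^2\phi=64\pi^2$. Define
$$f(w)\propto\phi(w_1)\cdots\phi(w_m)\,\phi(w_1+\dots+w_m).$$

For $W\sim f$, each coordinate $W_j$ and the sum $\Sigma=\sum_jW_j$ have the same density. It is proportional to $\phi\cdot\phi^{*m}$, where $\phi^{*m}$ is the $m$-fold convolution.

A convolution of even unimodal densities is even and unimodal, so $\phi^{*m}(z)$ is nonincreasing in $|z|$. On the other hand, $J(z)^2$ is increasing in $|z|$. Chebyshev's association inequality therefore gives
$$\mathbb E[J(W_j)^2]=\mathbb E[J(\Sigma)^2]\le\int J^2\phi=64\pi^2.$$
Consequently,
$$\int(\partial_j\sqrt f)^2=\tfrac14\mathbb E\big[(J(W_j)+J(\Sigma))^2\big]\le64\pi^2.$$
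The function $\sqrt f$ is Lipschitz. Integrating its derivative along the shift and applying Cauchy–Schwarz gives
$$\int\big(\sqrt{f(w+\delta\mathbf e_j)}-\sqrt{f(w)}\big)^2dw\le64\pi^2\delta^2.$$
Expanding the square proves the claim. ∎

The next lemma is a version of the log-barrier analysis of Wei and Luo (2018).

**Lemma 9** (Optimistic mirror descent). *Let $x_1'=\arg\min_{\Omega_T}\psi$, and*
$$x_k=\arg\min_{x\in\Omega_T}\langle x,\bar g_k\rangle+D_\psi(x,x_k'),\qquad x_{k+1}'=\arg\min_{x\in\Omega_T}\langle x,g_k\rangle+D_\psi(x,x_k').$$
*Suppose that $\eta\|g_k-\bar g_k\|_{x_k}\le\frac14$ for all $k$. Then $\sum_e(x'_{k+1,e}/x_{k,e}-1)^2\le\frac19$ for all $k$, and for every $u\in\Omega_T$,*
$$\sum_k\langle x_k-u,g_k\rangle\le\frac{K\ln(KT)}\eta+2\eta\sum_k\|g_k-\bar g_k\|_{x_k}^2.$$
*When the predictions $\bar g_k$ are zero, $x_k=x_k'$.*

**Proof.** Let $\xi_e=x'_{k+1,e}/x_{k,e}-1$ and $r=\|g_k-\bar g_k\|_{x_k}$. Adding the first-order optimality conditions for $x_k$ and $x'_{k+1}$ gives
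$$\frac{\|\xi\|_2^2}{1+\|\xi\|_2}\le\sum_e\frac{\xi_e^2}{1+\xi_e}\le\eta\langle x_k-x_{k+1}',g_k-\bar g_k\rangle\le\eta r\|\xi\|_2.$$
Since $\eta r\le\frac14$, it follows that $\|\xi\|_2\le\frac43\eta r\le\frac13$. Hence the inner product above is at most $2\eta r^2$.

The standard one-step inequality (Wei and Luo, 2018, Lemma 6) states that
$$\langle x_k-u,g_k\rangle\le D_\psi(u,x_k')-D_\psi(u,x_{k+1}')+\langle x_k-x_{k+1}',g_k-\bar g_k\rangle.$$
Sum over $k$ and use $D_\psi(u,x_1')\le\psi(u)-\psi(x_1')\le K\ln(KT)/\eta$. ∎

**Lemma 10** (Overlap). *Let $x,x'\in\Omega_T$ satisfy $\sum_e(x'_e/x_e-1)^2\le\frac19$. Then some distribution $Q$ on paths satisfies $Q\le2P_x$ and $Q\le2P_{x'}$.*

**Proof.** Let $\xi_e=x_e'/x_e-1$. Let $\bar\xi_e$ be the $\pi$-weighted average of $\xi$ over the edges leaving the tail of $e$. The transition probabilities of $P_{x'}$ are $\pi_e(1+\xi_e)/(1+\bar\xi_e)$, and $\sum_ex_e\bar\xi_e=\sum_ex_e\xi_e$. Therefore
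$$\mathrm{KL}(P_x\|P_{x'})=\sum_ex_e\ln\frac{1+\bar\xi_e}{1+\xi_e}\le\sum_ex_e\big(\xi_e-\ln(1+\xi_e)\big)\le\sum_e\xi_e^2\le\frac19.$$
By Pinsker's inequality, the measure $\min\{P_x,P_{x'}\}$ has total mass at least $\frac12$. Normalizing it gives $Q$. ∎
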